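\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IZ}{\mathbb{Z}}
\numberwithin{equation}{section}

\title{Sharp thresholds for hubs and small worlds in Cox-type dynamic network models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An event counting model is studied in which the log-intensity of a pair increases with its number of common neighbors in the previous period and decreases with the larger of its two degrees. We show that the networks which this model can sustain are governed by the ratio $r$ of the two effect sizes, with sharp thresholds at $1$, $3/2$, $5/3$ and $2$. Communities can persist if and only if $r>1$, a large connected structure if and only if $r>3/2$, and a small world if and only if $r>5/3$. For $r\le 2$ no hubs form during a super-polynomially long time, whereas for $r>2$ a sparse network can become complete in logarithmically many steps. The exclusion results hold for every sufficiently sparse initial network, for time-varying parameters and for arbitrary predictable censoring.
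\end{abstract}

\section{Introduction}

In this paper we ask which networks an event counting model produces when it is fed with its own output. Krei{\ss}, Mammen and Polonik \cite{KMP} describe the interactions of two actors by a counting process with a Cox-type intensity and time-varying coefficients. In their analysis of bike share data, the tours of one Friday define a network. Two statistics of this network enter the intensities of the next Friday: the number of common neighbors of two stations, and the larger of their two degrees. The first coefficient is estimated to be positive at all times and the second to be negative at all times. The negative sign came as a surprise to these authors, and one interpretation they offer is the absence of hubs. They assess the fit by simulating one week ahead and comparing degrees, diameters and clustering with the data.

The two effects work against each other. The first reinforces dense parts of the network, and the second penalizes the degrees which this reinforcement creates. How strong does the degree effect have to be in order to prevent hubs? And what else does it prevent when the simulation is continued for many weeks? We find that both answers depend only on the ratio of the coefficients. In particular, a model which rules out hubs and still allows a small world must have this ratio in the interval $(5/3,2]$.

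\subsection{Literature Review and Related Work}

Cox-type models for interaction events were developed in \cite{Butts,PW}. The inference theory of \cite{KMP} and of its continuations \cite{Kreiss,KMP2} assumes that the covariates are well behaved and leaves their dynamics unspecified. The weekly model is close to temporal exponential random graph models with conditionally independent edges, whose non-degeneracy is discussed in \cite{HFX}. It is also close to the autoregressive networks of \cite{Chang}. The transitivity model of that paper sets common neighbors against non-common ones, but the counts are divided by the number of actors, and the theory concerns estimation.

It is well known that triadic closure can destabilize a network. See \cite{CD} for static exponential random graphs and \cite{GHP,DHZ} for bistability in dynamic models. Markov chains with sparse and clustered stationary networks are constructed in \cite{BM}. Deterministic graph dynamics given by local threshold rules are studied in \cite{KST}, where stabilization is proved for rules that are monotone in degree-like quantities and general rules are shown to be Turing complete. The rule which arises below is not monotone.

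The work closest to our arguments concerns static graphs. Jost and Liu \cite[Remark 9]{JL} note that the number of common neighbors divided by the larger degree is the overlap of two random walk steps, and this identity is our starting point. By their Theorem 3, an overlap above $2/3$ implies positive Ollivier curvature. For edge-regular graphs, overlaps of about $2/3$ or more are known to force a small diameter, see \cite[Section 1.4]{BCN} and \cite{BelMak}. The static meaning of our threshold $3/2$ is therefore classical. Our use of the triangle inequality in Lemma \ref{lem:walk} follows the standard treatment of symmetry sets in additive combinatorics \cite[Chapter 2]{TV}. We are not aware of earlier results on the thresholds $5/3$ and $2$, nor of results on the long-run geometry of the stochastic model.

\subsection{Our Work}

Let $a$ be the coefficient of the common neighbors, $-b$ that of the larger degree, and $r=a/b$. We consider $n\to\infty$ actors and a baseline intensity of order $1/n$. The \emph{backbone} consists of the pairs whose intensity is far above this baseline. Our results are summarized as follows.

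\begin{center}
\begin{tabular}{lll}
\hline
Ratio & Possible & Excluded\\
\hline
$r\le1$ & & a non-empty backbone\\
$1<r\le3/2$ & separate communities & large backbone components\\
$3/2<r\le5/3$ & a connected backbone & super-linear growth of backbone balls\\
$5/3<r\le2$ & a backbone of diameter $O(\log n)$ & the formation of hubs\\
$r>2$ & growth to the complete graph & \\
\hline
\end{tabular}
\end{center}

The last column holds for all sparse initial networks, after a transient and up to time $\exp(c\log^2n)$. No stationarity, mixing or mean-field approximation is used.

Two ideas carry the proof. First, for $r\le2$ the set of pairs with a common neighbor can only shrink, once the sporadic links have been removed. The links themselves need not settle down. Second, for $r\le5/3$ a branching of shortest paths can always be moved one step further out, so that long paths cannot branch at all. This move mixes the links of two consecutive weeks. We control it by showing that, at a suitable time, the two networks are square roots of the same relation.

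Section \ref{sec:model} contains the model, the assumptions and the two main theorems. In Section \ref{sec:fitted} we relate them to fitted models. The theorems are proved in Sections \ref{sec:proof1} and \ref{sec:proof2}, and the appendix contains the proof of a static version with a small constant.

\section{Event counting models with network feedback}
\label{sec:model}

\subsection{The weekly model}

Networks are simple undirected graphs on $V_n=\{1,\dots,n\}$. For a network $G$ we denote by $\Gamma_G(i)$ the set of neighbors of $i$, by $d_G(i)$ its size, and by $\Delta(G)$ the maximal degree. Put
$$I_G(i,j):=|\Gamma_G(i)\cap\Gamma_G(j)|,\qquad M_G(i,j):=\max\{d_G(i),d_G(j)\}.$$
Time $t=0,1,2,\dots$ counts weeks, the networks $G_t$ are adapted to a filtration $(\mathcal F_t)$, and $G_0$ is deterministic. As in \cite[Section 3.1]{KMP}, the covariates are updated once per week. Given $\mathcal F_t$, the numbers of events of the pairs in week $t+1$ are independent Poisson variables with means
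\begin{equation}
\label{eq:model}
\lambda_{ij}(t)=\frac{\alpha_{ij}(t)}{n}\exp\big\{a_tI_{G_t}(i,j)-b_tM_{G_t}(i,j)\big\}.
\end{equation}
The network $G_{t+1}$ consists of the pairs with at least one event.

Even for $a_t=b_t=0$, the network may be a supercritical Erd\H{o}s--R\'enyi graph which is drawn afresh every week. Statements about lasting structure have to disregard such links. We therefore define the \emph{backbone} as the graph on $V_n$ with edge set
$$B_t:=\big\{ij:\ \lambda_{ij}(t)\ge n^{-1/2}\big\}.$$

\subsection{Assumptions}

The constants $K$, $A$, $r$ and $\varepsilon$ below do not depend on $n$. Everything else may do so.

{\bf (A1) Baseline}\\
{\em The variables $\alpha_{ij}(t)$ are $\mathcal F_t$-measurable, and $0\le\alpha_{ij}(t)\le K$.}

The factor $1/n$ in \eqref{eq:model} is the usual offset which keeps the degrees bounded in the absence of network effects, see \cite{KHM}. The variable $\alpha_{ij}(t)$ absorbs a time-varying intercept, bounded effects of further covariates and the censoring indicator $C_{n,ij}$ of \cite{KMP}. It may depend on the entire past.

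{\bf (A2) Ratio of the Effects}\\
{\em For some $A>0$ and $r\in[1,2]$, we have $0\le a_t\le A$ and $a_t\le rb_t$ for all $t$.}

No smoothness of the parameters in $t$ is needed.

{\bf (A3) Initial Network}\\
{\em There are an integer $D\ge1$ and an $\varepsilon\in(0,1)$ such that $\Delta(G_0)\le D$ and
$$D^*:=\min\Big\{\frac{r}{2-r}\,D,\ D^2\Big\}\le n^{1-\varepsilon}.$$}

For $r=2$ we read $D^*=D^2$. Nothing is assumed about the structure of $G_0$.

\subsection{The main asymptotic results}

The first theorem states what the model cannot do.

\begin{theorem}
\label{thm:upper}
Suppose that (A1)--(A3) hold, and let $1\le T\le\exp\{\varepsilon^2\log^2n/(9A)\}$. With probability tending to one, the following statements hold for all $t\le T$.
\begin{enumerate}
\item[(i)] $\Delta(G_t)\le D^*+\log(nT)$.
\item[(ii)] If $r\le5/3$ and $t\ge12nD$, then every ball of radius $k\ge1$ in $B_t$ contains at most $C_0Dk$ actors. Here $C_0$ is an absolute constant.
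\item[(iii)] If $r\le3/2$ and $t\ge3D+2$, then every component of $B_t$ contains at most $3D$ actors.
\item[(iv)] If $r=1$, then $B_t$ has no edges.
\end{enumerate}
\end{theorem}

By (i), polylogarithmic degrees remain polylogarithmic. By (ii), a backbone component with $m>1$ actors has diameter at least $m/(C_0D)$. The time horizon cannot be dropped, since for $\alpha_{ij}\equiv1$ every network has positive probability in every week.

The second theorem shows that all four thresholds are sharp, already for constant parameters and without censoring. We call a sequence of initial networks $G_0$ \emph{persistent} if there are $c,C>0$ such that, with probability tending to one,
$$G_0\subseteq G_t\cap B_t\quad\text{and}\quad\Delta(G_t)\le C\log n\qquad\text{for all }t\le\exp(c\log^2n).$$

\begin{theorem}
\label{thm:lower}
Let $\alpha_{ij}\equiv1$, $a_t\equiv a$ and $b_t\equiv b$ for fixed $a,b>0$, and put $r=a/b$.
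\begin{enumerate}
\item[(i)] If $r>2$, there are $\varepsilon>0$ and networks $G_0$ with $\Delta(G_0)=O(n^{1-\varepsilon})$ such that, with probability tending to one, $G_t$ is complete at a time $t=O(\log n)$. If in addition $r$ is rational, there are networks $G_0$ with $\Delta(G_0)=O(\log n)$ such that, with probability tending to one, $G_t$ contains a clique of $n-O(\log n)$ actors at a time $t=O(\log n)$.
\item[(ii)] If $r>5/3$, there are persistent connected networks of diameter $O(\log n)$.
\item[(iii)] If $r>3/2$, there are persistent connected networks.
\item[(iv)] If $r>1$, there are persistent disjoint unions of cliques whose sizes are of order $\log n$.
\end{enumerate}
\end{theorem}

\begin{remark}
The theorems describe what is possible from some initial network. They do not say that a random initial network develops into a small world or into the complete graph. We do not know whether logarithmic initial degrees suffice in Theorem \ref{thm:lower}(i) for every irrational $r>2$. The proofs also rely on the weekly update of the covariates, and we make no claim about covariates that are updated after every event.
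\end{remark}

\section{Application to Fitted Models}
\label{sec:fitted}

In the notation of \cite[Section 3.1]{KMP} we have $a=\theta_3$ and $b=-\theta_4$. The four parts of Theorem \ref{thm:upper} thus correspond to the linear restrictions
$$\theta_3+2\theta_4\le0,\qquad3\theta_3+5\theta_4\le0,\qquad2\theta_3+3\theta_4\le0,\qquad\theta_3+\theta_4\le0.$$
It is the sign of $\theta_3+2\theta_4$, and not that of $\theta_4$, which decides whether hubs are ruled out. We have not refitted the bike data and do not claim that they fall into a particular regime.

The backbone has an observable counterpart. A pair outside $B_t$ has five or more events in week $t+1$ with probability at most $n^{-5/2}$. For any given week, the network of pairs with at least five events is therefore contained in the backbone with probability at least $1-n^{-1/2}$. Sub-networks of this type are among those whose diameters are examined in \cite{KMP}.

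The model fitted in \cite{KMP} differs from \eqref{eq:model} in two respects. It contains unbounded activity covariates, which we cover only after truncation. It is also specified only on recently active pairs, where the baseline need not be of order $1/n$. The next result shows that the threshold $5/3$ is not caused by our scaling of the baseline. It concerns a single transition and holds for every $n$.

\begin{proposition}
\label{prop:static}
Let $0<a<\frac53b$, $K\ge1$ and $\eta:=\frac13(\frac ba-\frac35)$. Let $G$ be a network in which all degrees exceed $\log(2K)/(a\eta)$, and suppose that each link $ij$ recurs in the next week with probability at most $K\exp\{aI_G(i,j)-bM_G(i,j)\}$. Call a link durable if it recurs with probability at least $1/2$. If at each actor at most a fraction $\eta$ of the links is not durable, then every ball of radius $k\ge1$ in the graph of durable links contains at most $20k\Delta(G)$ actors.
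\end{proposition}

\section{Proof of Theorem \ref{thm:upper}}
\label{sec:proof1}

Put $\rho:=1/r\in[1/2,1]$. We call a sequence of networks $H_0,H_1,\dots$ \emph{admissible} if $\Delta(H_0)\le D$ and
\begin{equation}
\label{eq:adm}
I_{H_t}(i,j)>\rho M_{H_t}(i,j)\qquad\text{for every edge $ij$ of }H_{t+1}.
\end{equation}
A finite admissible sequence can be continued by empty graphs. We first study an arbitrary admissible sequence, and at the end of the section we extract one from $(G_t)$.

We write $\Gamma_t,d_t,I_t,M_t$ for the quantities belonging to $H_t$. Graphs are regarded as symmetric relations. Products of relations are compositions, read from left to right, and $R(i):=\{j:i\,R\,j\}$. Define
$$S_t:=H_tH_t=\{(i,j):I_t(i,j)>0\}.$$
This relation contains $(i,i)$ if and only if $i$ is not isolated in $H_t$.

\begin{lemma}
\label{lem:walk}
If $i$ and $j$ are joined by a walk of length $k\ge1$ in $H_{t+1}$, then $d_t(i),d_t(j)>0$ and
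$$I_t(i,j)>\big(1-k(1-\rho)\big)M_t(i,j).$$
\end{lemma}

\begin{proof}
By \eqref{eq:adm}, no vertex of the walk is isolated in $H_t$. For two such vertices $x$ and $y$, the total variation distance between the uniform distributions on $\Gamma_t(x)$ and $\Gamma_t(y)$ equals $1-I_t(x,y)/M_t(x,y)$. This is less than $1-\rho$ along each edge of the walk, and the triangle inequality gives the claim.
\end{proof}

\begin{lemma}
\label{lem:mono}
For all $t\ge0$ we have $H_{t+1}\subseteq S_t$, $S_{t+1}\subseteq S_t$ and $\Delta(H_t)\le D^*$. For $t\ge1$ and all $i$ we have $|S_t(i)|\le D^*$.
\end{lemma}

\begin{proof}
The inclusions are Lemma \ref{lem:walk} with $k=1$ and $k=2$. Counting walks of length two, we get in any graph $G$
\begin{equation}
\label{eq:count}
\sum_jI_G(i,j)\le d_G(i)\Delta(G).
\end{equation}
By Lemma \ref{lem:walk}, every $j\in S_1(i)$ satisfies $I_0(i,j)\ge\max\{(2\rho-1)d_0(i),1\}$. Since $2\rho-1=(2-r)/r$, inequality \eqref{eq:count} for $H_0$ yields $|S_1(i)|\le D^*$. Hence $|S_t(i)|\le D^*$ for all $t\ge1$. If $j$ is any neighbor of $i$ in $H_t$, then $\Gamma_t(i)\subseteq S_t(j)$. This bounds the degrees for $t\ge1$, and for $t=0$ we have $D\le D^*$.
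\end{proof}

\begin{proposition}
\label{prop:frag}
If $r\le3/2$ and $s\ge3D+2$, then every component of $S_s$ has at most $3D$ vertices.
\end{proposition}

\begin{proof}
Fix a vertex $v$. The sets $S_t(v)$ decrease and $|S_1(v)|\le3D$. Hence $S_t(v)=S_{t+1}(v)=:W$ for some $1\le t\le3D+1$. Let $w\in W$ and let $ww'$ be an edge of $H_{t+1}$. Then $v$ and $w'$ are joined by a walk of length three in $H_{t+1}$. As $\rho\ge2/3$, Lemma \ref{lem:walk} gives $w'\in S_t(v)=W$. Thus $W$ is closed under $H_{t+1}$, and therefore under $S_{t+1}$ and under $S_s\subseteq S_{t+1}$. Either $W$ contains $v$, or $W$ is empty and $v$ is isolated in $S_s$.
\end{proof}

We turn to the threshold $5/3$. In the next four lemmas we assume that $r\le5/3$ and that $t\ge1$ is a time with
\begin{equation}
\label{eq:steady}
S_{t-1}=S_t=S_{t+1}.
\end{equation}
We abbreviate $f:=S_t$, $g:=H_{t+1}$, $h:=H_t$, $\Gamma:=\Gamma_t$ and $d:=d_t$, and we let $\delta$ be the graph distance of $f$. The graphs $g$ and $h$ may differ, but by \eqref{eq:steady} and Lemma \ref{lem:mono},
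\begin{equation}
\label{eq:roots}
gg=hh=f,\qquad g\subseteq f,\qquad h\subseteq f.
\end{equation}
In particular, $f$ commutes with both $g$ and $h$. Since $f=gg$, Lemma \ref{lem:walk} shows that
\begin{equation}
\label{eq:gap}
x\,f\,y\quad\Longrightarrow\quad|\Gamma(x)\cap\Gamma(y)|>\tfrac15\max\{d(x),d(y)\}.
\end{equation}
If $d(v)>0$, then $f^k(v)$ is the $\delta$-ball of radius $k$ around $v$.

\begin{lemma}
\label{lem:cover}
For $k\ge1$, each set $f^k(v)$ is covered by at most $625^{k-1}$ sets of the form $f(w)$. Consequently, $|f^k(v)|\le625^{k-1}\cdot5D$.
\end{lemma}

\begin{proof}
By induction and Lemma \ref{lem:mono}, it suffices to prove the first statement for $k=2$. Let $W$ be a maximal subset of $f^2(v)$ whose elements have pairwise disjoint neighborhoods $\Gamma(w)$. The sets $f(w)$, $w\in W$, then cover $f^2(v)$.

Fix $w\in W$ and choose $u$ with $v\,f\,u$ and $u\,f\,w$. Let $y\in\Gamma(v)\cap\Gamma(u)$ and $y'\in\Gamma(u)\cap\Gamma(w)$. Then $y\,f\,y'$. Every $z\in\Gamma(y)\cap\Gamma(y')$ satisfies $z\,f\,u$, so that $d(z)<5d(u)$ by \eqref{eq:gap}. We sum over all these $y,y',z$ and apply \eqref{eq:gap} to each of the three sums. It follows that three steps of simple random walk on $h$ lead from $v$ into $\Gamma(w)$ with probability at least
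$$\sum_y\frac1{d(v)}\sum_{y'}\sum_z\frac1{d(y)d(z)}\ge\frac15\cdot\frac{d(u)}5\cdot\frac15\cdot\frac1{5d(u)}=\frac1{625}.$$
These events are disjoint for different $w$, so $|W|\le625$.
\end{proof}

The value $5/3$ comes from the following observation.

\begin{lemma}
\label{lem:triple}
Suppose that $u\,g\,v$, $v\,f\,x$ and $v\,f\,y$. Then $u\,f\,x$, or $u\,f\,y$, or some vertex $z$ is adjacent in $h$ to each of $v$, $x$ and $y$.
\end{lemma}

\begin{proof}
By \eqref{eq:adm}, the set $\Gamma(v)\setminus\Gamma(u)$ has fewer than $\frac25d(v)$ elements. If neither $u\,f\,x$ nor $u\,f\,y$, then it contains both $\Gamma(v)\cap\Gamma(x)$ and $\Gamma(v)\cap\Gamma(y)$. By \eqref{eq:gap} each of these has more than $\frac15d(v)$ elements, so they intersect.
\end{proof}

A \emph{word} $\omega$ is a finite string of the letters $g$ and $h$. We write $|\omega|$ for its length, and $x\,\omega\,y$ if $(x,y)$ belongs to the corresponding product of relations. The empty word stands for the identity. The next lemma says that a walk gains only a bounded amount by switching between the two weeks.

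\begin{lemma}
\label{lem:word}
If $x\,\omega\,y$, then $\delta(x,y)\le|\omega|/2+1$.
\end{lemma}

\begin{proof}
We show by induction that a word of length $2m+1$ is contained in $f^{m+1}$. For $m=0$ this is \eqref{eq:roots}. Let $m\ge1$. If two adjacent letters are equal, they form a factor $f$, which can be moved to the front, and the induction hypothesis applies to the remaining word. Otherwise the word alternates, so it equals $e\omega'e$ for a letter $e$. It is then contained in $ef^me=f^{m+1}$.

A word of length $2m\ge2$ is the product of a word of length $2m-1$ and a letter. It is therefore also contained in $f^{m+1}$.
\end{proof}

\begin{lemma}
\label{lem:fork}
Let $k\ge19$, and let $o,v_0,X,Y$ be vertices with
$$\delta(o,X)=\delta(o,Y)=k,\qquad o\,f^{20}\,v_0,\qquad v_0\,f^{k-18}\,X,\qquad v_0\,f^{k-18}\,Y.$$
Then $\delta(X,Y)\le29$.
\end{lemma}

\begin{proof}
A \emph{fork} $(v;\sigma,\tau,\omega)$ consists of a vertex and three words such that $o\,\sigma\,v$, $v\,\tau\,X$ and $v\,\omega\,Y$. We start from the fork $(v_0;h^{40},h^{2k-36},h^{2k-36})$. As long as each of the three words contains two adjacent letters $h$, we make the following move.

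Delete such a pair $hh$ from each word, and call the results $\sigma',\tau',\omega'$. By \eqref{eq:roots} we have, as relations, $\sigma=\sigma'gg$, $\tau=f\tau'$ and $\omega=f\omega'$. Hence there are vertices $u,x,y$ with
$$o\,(\sigma'g)\,u,\quad u\,g\,v,\qquad v\,f\,x,\quad x\,\tau'\,X,\qquad v\,f\,y,\quad y\,\omega'\,Y.$$
At least one of the alternatives of Lemma \ref{lem:triple} holds, and each of them provides a new fork:
\begin{center}
\begin{tabular}{clll}
\hline
Type & Alternative & New fork & Change of the lengths\\
\hline
1 & $u\,f\,x$ & $(u;\sigma'g,\tau,g\omega)$ & $(-1,0,+1)$\\
2 & $u\,f\,y$ & $(u;\sigma'g,g\tau,\omega)$ & $(-1,+1,0)$\\
3 & $z$ exists & $(z;\sigma h,h\tau',h\omega')$ & $(+1,-1,-1)$\\
\hline
\end{tabular}
\end{center}

The sum $|\sigma|+|\tau|$ starts at $2k+4$. It drops by one in a move of type 1 and is unchanged otherwise. Since $o\,(\sigma\tau)\,X$, Lemma \ref{lem:word} shows that it is always at least $2k-2$. Hence there are at most six moves of type 1, and by symmetry at most six of type 2. Moves of type 3 decrease $|\tau|+|\omega|$, so the procedure terminates.

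Only moves of types 1 and 2 introduce letters $g$, at most one per word. In the final fork, each word therefore contains at most twelve letters $g$. Moreover, $|\sigma|\ge28$, and $|\tau|$ and $|\omega|$ differ by at most six. One of the three words does not contain $hh$ and so has length at most $25$. This word is not $\sigma$, and we conclude that $|\tau|+|\omega|\le56$. The reversal of $\tau$ followed by $\omega$ leads from $X$ to $Y$, and Lemma \ref{lem:word} gives $\delta(X,Y)\le29$.
\end{proof}

\begin{proposition}
\label{prop:linear}
If $r\le5/3$ and $s\ge12nD$, then every ball of radius $k\ge1$ in $S_s$ has at most $C_0Dk$ vertices, where $C_0$ is an absolute constant.
\end{proposition}

\begin{proof}
We may assume that $n\ge2$. The relations $S_t$ decrease, and $S_1$ has at most $5nD$ elements. Hence \eqref{eq:steady} holds for one of the times $t=2,4,\dots,10nD+2$. Fix such a $t$. As $S_s\subseteq S_t=f$, it is enough to bound the $\delta$-balls around a vertex $o$ with $d(o)>0$.

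Let $\Lambda_k$ be the set of vertices at distance $k$ from $o$, and suppose that $k\ge19$. By Lemma \ref{lem:cover}, the ball $f^{19}(o)$ is covered by at most $625^{18}$ sets $f(v_0)$. For $X\in\Lambda_k$ choose a shortest path from $o$ to $X$. Its vertex in $\Lambda_{19}$ lies in one of the sets $f(v_0)$, and we assign $X$ to this $v_0$. Two vertices assigned to the same $v_0$ satisfy the assumptions of Lemma \ref{lem:fork}. Each class is thus contained in a ball of radius $29$, and Lemma \ref{lem:cover} gives
$$|\Lambda_k|\le625^{18}\cdot625^{28}\cdot5D.$$
For $k<19$ the same bound holds because $\Lambda_k\subseteq f^{19}(o)$. Summation over the spheres proves the claim with $C_0=10\cdot625^{46}$. We have made no attempt to optimize this constant.
\end{proof}

It remains to connect admissible sequences with the stochastic model. Here and in the next section we put $L:=\log n$, and we use that a sum $Z$ of independent indicators with mean at most $\mu$ satisfies
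\begin{equation}
\label{eq:tail}
\IP(Z\ge m)\le\mu^m/m!\qquad\text{for all integers }m\ge1.
\end{equation}

{\sc Proof of Theorem \ref{thm:upper}.}
Part (iv) holds because $\lambda_{ij}(t)\le K/n$ for $r=1$. For the other parts put $\ell:=\varepsilon L/(4A)$ and $\nu:=\log(nT)$. Call a pair $ij$ \emph{strong} at time $t$ if
$$I_{G_t}(i,j)>\rho M_{G_t}(i,j)+\ell,$$
and \emph{weak} otherwise. Let $H_0:=G_0$, and let $H_{t+1}$ consist of those links of $G_{t+1}$ which were strong at time $t$. Denote by $\mathcal E_t$ the event that
$$\Delta(G_t\setminus H_t)\le\nu\qquad\text{and}\qquad I_{G_t}(i,j)\le I_{H_t}(i,j)+\ell\quad\text{for all }i\ne j.$$
The event $\mathcal E_0$ is certain. On $\mathcal E_t$, every strong pair satisfies the inequality in \eqref{eq:adm}.

Suppose that $\mathcal E_0,\dots,\mathcal E_t$ hold and that $n$ is large. Then $H_0,\dots,H_{t+1}$ is admissible, whatever happens in week $t+1$. By Lemma \ref{lem:mono},
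$$\Delta(H_{t+1})\le D^*\le n^{1-\varepsilon},\qquad\Delta(G_t)\le D^*+\nu\le2n^{1-\varepsilon}.$$
By (A1) and (A2) we have $\lambda_{ij}(t)\le Kn^{-1}\exp\{a_t(I_{G_t}(i,j)-\rho M_{G_t}(i,j))\}$. A weak pair therefore has intensity at most $p:=Kn^{-1+\varepsilon/4}$. Its intensity is even at most $K/n$ unless $I_{G_t}(i,j)>d_{G_t}(i)/2$. For fixed $i$, the latter holds for at most $2\Delta(G_t)$ actors $j$, by \eqref{eq:count}. Hence
\begin{equation}
\label{eq:weak}
\sum_{j:\ ij\text{ weak}}\lambda_{ij}(t)\le K+4n^{1-\varepsilon}p\le K+1.
\end{equation}

Now condition on $\mathcal F_t$ and on $H_{t+1}$. The weak pairs become links independently, with probabilities at most $\lambda_{ij}(t)$. By \eqref{eq:tail} and \eqref{eq:weak}, a given actor receives more than $\nu$ such links with probability at most $(e(K+1)/\nu)^\nu\le(nT)^{-2}$.

Next fix $i\ne j$. For $k\notin\{i,j\}$, consider the event that $k$ is a common neighbor of $i$ and $j$ in $G_{t+1}$ but not in $H_{t+1}$. These events depend on disjoint sets of pairs and are conditionally independent. Such an event requires that one of $ik$ and $jk$ is weak and becomes a link, while the other either belongs to $H_{t+1}$ or is also weak and becomes a link. The probabilities thus sum to at most
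$$2D^*p+(K+1)p\le n^{-\varepsilon/2}.$$
By \eqref{eq:tail}, more than $\ell$ of the events occur with probability at most $n^{-\varepsilon\ell/2}=\exp\{-\varepsilon^2L^2/(8A)\}$.

We sum over actors, over pairs and over the first time of failure. The probability that one of $\mathcal E_t$, $t\le T$, fails is at most
$$T\Big(n(nT)^{-2}+n^2e^{-\varepsilon^2L^2/(8A)}\Big)\to0.$$
If none of them fails, then $(H_t)_{t\le T}$ is admissible, and (i) follows from Lemma \ref{lem:mono}. Since $p<n^{-1/2}$, every pair in $B_t$ is strong, so that $B_t\subseteq S_t$. Parts (ii) and (iii) now follow from Propositions \ref{prop:linear} and \ref{prop:frag}.\hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}
\label{sec:proof2}

The persistent networks are obtained by replacing the vertices of a graph by cliques. Let $F$ be a graph of maximal degree at most three, with vertex weights $\pi(x)\in\{1,2\}$. We write $\pi(U)$ for the total weight of a vertex set $U$, and $F[x]$ for the set consisting of $x$ and its neighbors. Put
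$$\psi(x,y):=a\,\pi(F[x]\cap F[y])-b\max\{\pi(F[x]),\pi(F[y])\}.$$
Note that $\psi(x,y)\le-b$ whenever $x$ and $y$ are at distance at least three.

\begin{lemma}
\label{lem:blow}
Consider a family of weighted graphs $F$ as above, in which every sufficiently large multiple of $12$ occurs as a total weight. Suppose that, for some $\psi_0>0$, we have $\psi\ge\psi_0$ at distances zero and one, and $\psi\le\psi_0-a$ at distance two. Then there are persistent networks of the following form. The actors are partitioned into blocks $U_x$ with sizes of order $\log n$, indexed by the vertices of a member $F$ of the family, and two actors are linked if and only if their blocks are equal or adjacent.
\end{lemma}

\begin{proof}
Choose $\gamma>0$ so small that $(1+2\gamma)(1-a/\psi_0)\le1-2\gamma$ and $2\gamma\le b/\psi_0$. Put $w:=\lceil(1+2\gamma)L/\psi_0\rceil$ and $\eta:=\gamma/(4a+2b)$. Take $F$ of total weight $12\lfloor n/(12w)\rfloor$ and place $w\pi(x)$ actors in $U_x$. Fewer than $12w$ actors remain, and we add them to distinct blocks.

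Suppose that $G_t$ contains $G_0$ and has at most $\eta L$ further links at each actor. For distinct $i\in U_x$ and $j\in U_y$ we then have
$$\big|\log\lambda_{ij}(t)+L-w\psi(x,y)\big|\le(2a+b)\eta L+O(1)=\gamma L/2+O(1).$$
For large $n$, the intensity is thus at least $n^\gamma$ on $G_0$, and in particular $G_0\subseteq B_t$. It is at most $n^{-\gamma}$ between blocks at distance two, and at most $n^{-1-\gamma}$ for all other pairs. Each actor has $O(L)$ partners in blocks at distance two, so its intensities outside $G_0$ sum to at most $n^{-\gamma/2}$.

By \eqref{eq:tail}, the supposition fails for $G_{t+1}$ with conditional probability at most $n^2\exp(-n^\gamma)+n\exp(-\gamma\eta L^2/2)$. A union bound over $t\le\exp(\gamma\eta L^2/4)$ completes the proof.
\end{proof}

{\sc Proof of parts (ii)--(iv).}
For (iv), take graphs $F$ without edges and with unit weights, and let $\psi_0=a-b$.

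For (iii), take long cycles with unit weights. At distances zero, one and two, $\psi$ equals $3a-3b$, $2a-3b$ and $a-3b$, so we can use $\psi_0=2a-3b$.

For (ii), start from a connected cubic graph with $N$ vertices and diameter $O(\log N)$. Such a graph exists for every even $N\ge4$: take a tree of logarithmic depth with all degrees equal to one or three, and join its leaves in a cycle. Replace each vertex by a triangle of three \emph{corners} of weight one, one corner for each incident edge. Replace each edge by a \emph{connector} of weight two, adjacent to the two corresponding corners. The resulting graph $F$ has total weight $6N$ and diameter $O(\log N)$. We have $\pi(F[x])=5$ for corners and $\pi(F[x])=4$ for connectors, and $\psi$ takes the following values:
\begin{center}
\begin{tabular}{cll}
\hline
Distance & Pair & $\psi$\\
\hline
0 & corner; connector & $5a-5b$; $4a-4b$\\
1 & two corners; corner and connector & $3a-5b$; $3a-5b$\\
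2 & two corners; corner and connector & $2a-5b$; $a-5b$\\
\hline
\end{tabular}
\end{center}
Distinct connectors are at distance at least three. Lemma \ref{lem:blow} applies with $\psi_0=3a-5b$.\hfill$\square$

{\sc Proof of part (i).}
Let $\rho:=b/a<1/2$ and $\kappa:=2(1-\rho)\in(1,2)$. On a circle of length $N$, two arcs of length $m\le N$ whose midpoints are at distance $s$ overlap in a set of length $\max\{m-s,2m-N,0\}$. The same formula counts the common points of two arcs of $m$ points in $\IZ_N$. Subtracting $\rho m$, we obtain
$$\Psi_N(m,s):=\max\big\{(1-\rho)m-s,\ (2-\rho)m-N,\ -\rho m\big\}.$$

\emph{General $r>2$.} Identify $V_n$ with $\IZ_n$, and let $s$ denote the cyclic distance of a pair. Put
$$t^*:=\Big\lfloor\frac{L}{4\log7}\Big\rfloor,\qquad R_t:=\kappa^{t-t^*}\frac{\sqrt\kappa}{2+\kappa}\,n,\qquad E_t:=7^t\,\frac{5L}a.$$
Then $E_{t^*}=O(n^{1/4}L)$, and $R_0$ is of order $n^{1-\varepsilon}$ with $\varepsilon=\log\kappa/(4\log7)<1/10$. Hence $E_{t^*}=o(R_0)$, and $2(R_t+E_t)\le n$ for $t\le t^*$ and large $n$. Let $G_0$ consist of the pairs with $s\le R_0$.

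We claim that, with probability tending to one and for all $t\le t^*$, the network $G_t$ contains all pairs with $s\le R_t-E_t$ and none with $s>R_t+E_t$. If this holds at time $t$, then
$$\big|I_{G_t}(i,j)-\rho M_{G_t}(i,j)-\Psi_n(2R_t,s)\big|\le4E_t+2\rho E_t+O(1)\le6E_t,$$
where
$$\Psi_n(2R_t,s)=\max\{R_{t+1}-s,\ (2+\kappa)R_t-n,\ -2\rho R_t\}.$$
For $t<t^*$ we have $(2+\kappa)R_t\le n/\sqrt\kappa$, so the last two terms in the maximum are below $-7E_t$. Recall that $E_{t+1}=7E_t$ and $aE_t\ge5L$. Pairs with $s\le R_{t+1}-E_{t+1}$ thus have intensity at least $n^4$, and pairs with $s>R_{t+1}+E_{t+1}$ have intensity at most $n^{-6}$. The claim follows by a union bound.

At time $t^*$ the middle term equals $(\sqrt\kappa-1)n$. All intensities then exceed $n^4$, and $G_{t^*+1}$ is complete with probability tending to one.

\emph{Rational $r>2$.} Let $q$ be the denominator of $\rho$ and $w:=\lceil5qL/a\rceil$. Fix an odd integer $m_0\ge\max\{1/\rho,2/(\kappa-1)\}$, and put $m_{t+1}:=2\lceil(1-\rho)m_t\rceil-1$. Then
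$$\frac{1+\kappa}2m_t\le\kappa m_t-1\le m_{t+1}\le\kappa m_t+1\le(2-\rho)m_t.$$
The numbers $(2-\rho)m_t$ are more than one apart, so we can choose $N\in\{\lfloor n/w\rfloor-1,\lfloor n/w\rfloor\}$ different from all of them. Let $t^*$ be the first time with $(2-\rho)m_t>N$. Then $t^*=O(L)$, and $m_t\le N$ for all $t\le t^*$.

Form $N$ blocks of $w$ actors, indexed by $\IZ_N$. Fewer than $2w$ actors are left over. Let $Q_t$ be the network which links two actors in blocks at cyclic distance $s\le(m_t-1)/2$, and in which the leftover actors are isolated. Put $G_0:=Q_0$, so that $\Delta(G_0)=O(L)$.

We claim that, with probability tending to one, $G_t$ is the union of $Q_t$ and a matching for all $t\le t^*$. Suppose that this holds at time $t$. Two actors in blocks at distance $s$ then satisfy
$$I_{G_t}(i,j)-\rho M_{G_t}(i,j)=w\Psi_N(m_t,s)+O(1),\qquad\Psi_N(m_t,s)\in q^{-1}\IZ.$$
Their intensity is at least $n^3$, is $O(1/n)$, or is $O(n^{-6})$, according as $\Psi_N(m_t,s)$ is positive, zero or negative. For $t<t^*$, the positive case occurs exactly on $Q_{t+1}$, and the value zero occurs for at most one $s$. The intensity is $O(1/n)$ between two leftover actors. Between a leftover actor and an actor in a block it is $O(n^{-6})$, because there $I_{G_t}\le1$ and $\rho M_{G_t}\ge w-1$.

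Each actor therefore has total intensity $O(L/n)$ outside $Q_{t+1}$. By \eqref{eq:tail}, the claim fails at time $t+1\le t^*$ with conditional probability $O(L^2/n)$, and a union bound proves it. Finally, $\Psi_N(m_{t^*},s)>0$ for all $s$. With probability tending to one, the $Nw>n-2w$ actors in the blocks thus form a clique in $G_{t^*+1}$.\hfill$\square$

\section{Appendix}

\subsection{Proof of Proposition \ref{prop:static}}

Let $H$ be the graph of durable links, and put $D:=\Delta(G)$. A durable link satisfies $aI_G-bM_G\ge-\log(2K)$, and hence $I_G>(b/a-\eta)M_G$. Removing the other links destroys at most $2\eta M_G$ of its common neighbors, so that
$$I_H>(b/a-3\eta)M_G\ge\tfrac35M_H.$$
The constant sequence $H,H,\dots$ is therefore admissible for $r=5/3$, and it satisfies \eqref{eq:steady}. We may apply Lemmas \ref{lem:mono} and \ref{lem:triple} and inequality \eqref{eq:gap} with $g=h=H$.

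Fix a vertex $o$, and let $\Lambda_j$ now be the set of vertices at distance $j$ from $o$ in $H$. Call $v$ an ancestor of $X$ if it lies on a shortest path from $o$ to $X$. Let $k\ge2$. We first show that two vertices $X,Y\in\Lambda_k$ with a common ancestor in $\Lambda_1$ have a common neighbor.

Let $v\in\Lambda_j$ be a common ancestor with $1\le j\le k-2$. Choose a neighbor $u\in\Lambda_{j-1}$ of $v$, and vertices $x,y\in\Lambda_{j+2}$ on shortest paths from $v$ to $X$ and to $Y$. Neither $x$ nor $y$ has a common neighbor with $u$. By Lemma \ref{lem:triple}, some $z$ is adjacent to $v$, $x$ and $y$. This $z$ is a common ancestor in $\Lambda_{j+1}$. By induction there is a common ancestor in $\Lambda_{k-1}$, which is a common neighbor.

Now take five vertices of $\Lambda_k$ and choose an ancestor in $\Lambda_2$ for each. By \eqref{eq:gap}, each of these ancestors is adjacent to more than one fifth of $\Lambda_1$. Two of the five vertices thus have a common ancestor in $\Lambda_1$, and hence a common neighbor. A maximal subset of $\Lambda_k$ with pairwise disjoint neighborhoods therefore has at most four elements $w$. The corresponding sets $f(w)$ cover $\Lambda_k$, and Lemma \ref{lem:mono} gives $|\Lambda_k|\le20D$. Together with $|\Lambda_0|+|\Lambda_1|\le1+D$, this proves the proposition.\hfill$\square$

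\begin{thebibliography}{99}

\bibitem{BelMak} I.~N. Belousov and A.~A. Makhnev. On edge-regular graphs with $k\ge3b_1-3$. \emph{St. Petersburg Math. J.} 18 (2007), 517--538.

\bibitem{BM} M. Bloznelis and D. Marma. Two models of sparse and clustered dynamic networks. arXiv:2411.12055.

\bibitem{BCN} A.~E. Brouwer, A.~M. Cohen and A. Neumaier. \emph{Distance-Regular Graphs}. Springer, 1989.

\bibitem{Butts} C.~T. Butts. A relational event framework for social action. \emph{Sociol. Methodol.} 38 (2008), 155--200.

\bibitem{Chang} J. Chang, Q. Fang, E.~D. Kolaczyk, P.~W. MacDonald and Q. Yao. Autoregressive networks with dependent edges. arXiv:2404.15654.

\bibitem{CD} S. Chatterjee and P. Diaconis. Estimating and understanding exponential random graph models. \emph{Ann. Statist.} 41 (2013), 2428--2461.

\bibitem{DHZ} S. Di Giovacchino, D.~J. Higham and K.~C. Zygalakis. A hierarchy of network models giving bistability under triadic closure. arXiv:2111.05715.

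\bibitem{GHP} P. Grindrod, D.~J. Higham and M.~C. Parsons. Bistability through triadic closure. \emph{Internet Math.} 8 (2012), 402--423.

\bibitem{HFX} S. Hanneke, W. Fu and E.~P. Xing. Discrete temporal models of social networks. \emph{Electron. J. Stat.} 4 (2010), 585--605.

\bibitem{JL} J. Jost and S. Liu. Ollivier's Ricci curvature, local clustering and curvature-dimension inequalities on graphs. \emph{Discrete Comput. Geom.} 51 (2014), 300--322. Numbering as in arXiv:1103.4037.

\bibitem{KST} E. Kipouridis, P.~G. Spirakis and K. Tsichlas. Threshold-based network structural dynamics. arXiv:2103.04955.

\bibitem{Kreiss} A. Kreiss. Correlation bounds, mixing and $m$-dependence under random time-varying network distances with an application to Cox-processes. \emph{Bernoulli} 27 (2021), 1666--1694.

\bibitem{KMP} A. Krei{\ss}, E. Mammen and W. Polonik. Nonparametric inference for continuous-time event counting and link-based dynamic network models. \emph{Electron. J. Stat.} 13 (2019), 2764--2829. arXiv:1705.03830.

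\bibitem{KMP2} A. Kreiss, E. Mammen and W. Polonik. Testing for global covariate effects in dynamic interaction event networks. arXiv:2103.14668.

\bibitem{KHM} P.~N. Krivitsky, M.~S. Handcock and M. Morris. Adjusting for network size and composition effects in exponential-family random graph models. \emph{Stat. Methodol.} 8 (2011), 319--339.

\bibitem{PW} P.~O. Perry and P.~J. Wolfe. Point process modelling for directed interaction networks. \emph{J. R. Stat. Soc. Ser. B} 75 (2013), 821--849.

\bibitem{TV} T. Tao and V.~H. Vu. \emph{Additive Combinatorics}. Cambridge University Press, 2006.

\end{thebibliography}

\end{document}
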